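# Deciding Adaptive Synchronization of an Uncertain Complex Dynamical Network from Its Growth Exponents Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Lu and Lü proved that the controllers $u_i=-d_ie_i$, $\dot d_i=k_i\|e_i\|^2$ globally synchronize Lipschitz nodes on any graph, provided that the unknown couplings grow at most linearly. This paper asks how far that hypothesis can be relaxed for the same controllers. Each link receives its own growth exponent. The labelled graph is called admissible if synchronization holds for every coupling with these exponents, whatever its constants. When no exponent exceeds 2, admissibility is a simple cycle condition. For every $\varepsilon>0$, however, deciding it is PSPACE-hard for exponents in $(2-\varepsilon,2+\varepsilon)$. In the same range, some admissible graphs of bounded degree have worst-case errors and gains at least triply exponential in the number of nodes. Two nodes driving each other with exponents $p\ge q\ge1$ are admissible exactly when $q(p+1)<6$. Finally, an eleven-node example shows that two admissible cycles sharing one node can permit finite-time escape.

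## I. Introduction

The couplings of a large dynamical network are rarely known accurately, so synchronization methods that need little information about them are valuable. Zhou, Lu and Lü [1] studied a particularly economical method. Every node feeds back its own error, with a gain that integrates the square of that error. If the node dynamics and couplings are linearly bounded in the errors, the network synchronizes from every initial state. Neither the graph nor the constants have to be known.

The updating law goes back to high-gain adaptive stabilization, as in Byrnes and Willems [2]. Gavel and Šiljak [3] and Sun *et al.* [4] gave structural conditions for decentralized adaptive control with linear or linearly bounded interconnections. Faster growth is usually handled by changing the controller. Shi and Singh [5] did so for polynomially bounded interconnections, and Lin and Ma [6] added cubic feedback for quadratic systems. Lin [7] observed that the unmodified scheme is limited by the degree of the nonlinearity. These works do not determine which networks of superlinear links the unmodified controllers can tolerate.

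One might expect a condition on the cycles of the graph, as in small-gain theory [8]. We show that no test of the individual simple cycles is exact. Unless P = PSPACE, no polynomial-time test is exact either, even for exponents arbitrarily close to 2. The reason is that the gains act as a memory. A pulse passing through a node raises its gain and thereby obstructs certain later pulses. This memory can also run a binary counter, which yields an unconditional, triply exponential lower bound on transients.

Stability questions for a given polynomial vector field are known to be hard. Ahmadi, Majumdar and Tedrake [9] proved NP-hardness results, Bhattacharjee [10] treated quadratic fields, and finite escape time is undecidable for general polynomial equations [11]. Those reductions encode an instance in the vector field. Here the instance is only a graph with growth exponents, and all couplings obeying the bounds must be accounted for. We reduce from Orlin's periodic satisfiability problem [12], as Ho and Ouaknine [13] did for a routing problem with deadlines. Designing a blow-up as a sequence of ever faster pulses is in the spirit of Tao [14].

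Section II gives the model and hypotheses. Section III proves a synchronization criterion, a construction of large transients, and the two lower bounds. Section IV presents the eleven-node example, and Section V concludes.

## II. Preliminaries

This section fixes the class of networks and introduces the notion used to analyze them.

### A. The network model

Following [1], consider

$$\dot x_i=f(x_i,t)+h_i(x_1,\dots,x_N)+u_i,\qquad 1\le i\le N,\tag{1}$$

where $x_i\in\mathbb R^n$ and $f,h_i$ are continuously differentiable. Let $s(t)$, $t\ge0$, solve $\dot s=f(s,t)$, with $h_i(s,\dots,s)=0$. Put $e_i=x_i-s$. The controllers are

$$u_i=-d_ie_i,\qquad \dot d_i=k_i\|e_i\|^2,\qquad k_i>0.\tag{2}$$

### B. Hypotheses and definitions

A *pattern* is a directed graph on $\{1,\dots,N\}$, with loops allowed, and with an exponent $p_{ij}\ge1$ on each link $j\to i$. Let $P\ge2$ be an upper bound for the exponents.

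*Hypothesis 1:* (H1) For some $\mu\ge0$, $\|f(x,t)-f(s,t)\|\le\mu\|x-s\|$ for all $x$ and $t$.

*Hypothesis 2:* (H2) For some $\gamma\ge0$, all states and times, and every $i$,

$$\|h_i(x_1,\dots,x_N)\|\le\gamma\|e_i\|+\gamma\sum_{j\to i}\big(\|e_j\|+\|e_j\|^{p_{ij}}\big).$$

*Definition 1:* A pattern is *admissible* if, for every network (1)–(2) satisfying H1 and H2, every solution exists for all $t\ge0$, has bounded gains, and satisfies $e_i(t)\to0$ for all $i$.

In these terms, Theorem 2 of [1] says that every pattern with all exponents equal to 1 is admissible. Lowering exponents preserves admissibility, since $r^{p'}\le r+r^p$ for $r\ge0$ and $1\le p'\le p$.

For a walk $i_0\to i_1\to\cdots$, write $p_m$ for the exponent of $i_{m-1}\to i_m$.

*Definition 2:* A *cascade* of length $L$ is a walk $i_0\to\cdots\to i_L$ together with real numbers $a_m>0$, $b_m$, $\delta_m$ such that

$$2a_m-b_m\le\delta_m,\tag{3}$$

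$$a_m+\max\{a_m,\ \delta_m,\ b_{m-1},\ \delta_m+b_{m-1}-b_m\}\le p_ma_{m-1}\quad(m\ge1),\tag{4}$$

$$\delta_l\le\delta_m\quad\text{whenever } l<m\text{ and } i_l=i_m.\tag{5}$$

We call $a_m$ the *amplitude*. For large $M$, step $m$ represents an error of size $M^{a_m}$, present for a total time $M^{-b_m}$, at a node whose gain is $M^{\delta_m}$.

*Lemma 1:* The following bounds hold in every cascade.

(a) If $p_{m+1}=p$ and $p_{m+2}=q\le3$, then $(6-q)a_{m+2}\le pq\,a_m$.

(b) If $(p_{m+1},\dots,p_{m+4})=(2,2,2,q)$ with $q\ge3/2$, then $a_{m+4}\le(q-1)a_m$.

*Proof:* Across a link of exponent $p$, leading from $(a,b)$ to $(a',b')$, (3) and (4) give

$$a'\le \frac{pa}{2},\qquad a'\le pa-b,\qquad 3a'-b'\le pa,\qquad 3a'-2b'\le pa-b.\tag{6}$$

Take $m=0$. Part (a) follows from

$$pa_0\ge(3-q)a_1+(qa_1-b_1)\ge\Big(\frac{2(3-q)}q+1\Big)a_2.$$

For (b), one has $a_3\le a_2\le a_1\le a_0$. Adding the last two inequalities of (6) on the second link gives

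$$3(2a_2-b_2)\le a_1+(3a_1-b_1)\le3a_0.$$

Hence $3a_3-2b_3\le2a_2-b_2\le a_0$, and

$$a_4\le qa_3-b_3=(q-\tfrac32)a_3+\tfrac12(3a_3-2b_3)\le(q-1)a_0.\qquad\blacksquare$$

## III. Limits of adaptive synchronization of an uncertain complex dynamical network

We first show that an unbounded solution produces cascades. We then realize suitable pulse sequences by actual networks. The lower bounds use patterns on which these two results match.

### A. A global synchronization criterion

Fix a network satisfying H1 and H2 and a maximal solution. Write $r_i=\|e_i\|$. In this subsection, constants $C$ may depend on the network and the initial state.

*Lemma 2:* If all $r_i\le M$ on $[0,t]$, where $M\ge1$, then $|d_i|\le CM^{P-1}$ there. If the errors are bounded on the whole interval of existence, the solution has the properties in Definition 1.

*Proof:* On $[0,t]$ one has $r_j^{p_{ij}}\le M^{P-1}r_j$. Use the Lyapunov function of [1],

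$$V=\frac12\sum_i r_i^2+\frac12\sum_i\frac{(d_i-\hat d)^2}{k_i},$$

with $\hat d$ a sufficiently large multiple of $M^{P-1}$. Then $\dot V\le-\sum_i r_i^2$, which proves the first claim.

If the errors are bounded, then so are the gains, and the solution is global. Each $r_i^2$ is integrable and its derivative is bounded above, so it tends to zero. ∎

Put $g_i=1+(d_i-d_i(0))/2$, so that $g_i\ge1$ and $\dot g_i=k_ir_i^2/2$. Almost everywhere,

$$\dot r_i\le-g_ir_i+w_i,\qquad w_i=\omega_i+2\gamma\sum_{j\to i}\max\{1,r_j\}^{p_{ij}},\tag{7}$$

where $\omega_i=(\mu+\gamma-d_i+g_i)_+\,r_i$. The coefficient of $r_i$ in $\omega_i$ is bounded, and it vanishes once $\int_0^t r_i^2$ exceeds a constant. Thus $\omega_i$ is square integrable on the whole interval of existence.

The next lemma says that a large error always has a recent cause.

*Lemma 3:* There is a constant $C_0$ with the following property. Suppose that $M\ge3$, that $r_i\le M$ on $[0,t]$, and that $r_i(t)\ge A\ge2\max\{1,r_i(0)\}$. Then

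$$\int_{\max\{0,t-\ell\}}^t w_i\ge \frac A2\qquad\text{whenever}\qquad \ell\ge\frac{C_0\log M}{\max\{A,g_i(t)\}}.$$

*Proof:* Drop the index $i$ and suppose that the integral is less than $A/2$. By (7), $r(v)<r(u)+A/2$ for all $u\le v$ in the interval of integration. Thus $r>A/2$ there, which forces $t-\ell>0$. It also follows that $r(v)\le2r(u)$.

Variation of constants gives $A\le M\exp(-\int_{t-\ell}^t g)+A/2$, so $\int_{t-\ell}^t g\le\log M$. Since $g$ is nondecreasing, $g_*=g(t-\ell/2)$ satisfies $\ell g_*\le2\log M$.

The increase of $g$ on the first half of the interval lies between $kA^2\ell/16$ and $g_*$. Its increase on the second half is at most four times that on the first. Consequently

$$kA^2\ell^2\le32\log M,\qquad \ell g(t)\le5\ell g_*\le10\log M.$$

For large $C_0$ this contradicts the assumption on $\ell$. ∎

*Theorem 1:* Suppose that, for some $L\ge1$, every cascade of length $L$ satisfies $a_L<a_0$. Then the pattern is admissible.

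*Proof:* By Lemma 2, it suffices to exclude a solution with unbounded errors. Given such a solution and a large $M$, let $T_M$ be the first time at which some $r_i$ equals $M$. Write $X\preceq Y$ if $X\le C(\log M)^CY$ with $C$ independent of $M$.

A *pulse* $(i,E,A,D)$ consists of a node, a set $E\subset[0,T_M]$ of positive measure, and numbers $A,D\in\{1,2,4,\dots\}$ such that

$$A\le r_i<2A,\qquad D\le g_i<2D\qquad\text{on }E.$$

By Lemma 2, only $O(\log^2M)$ triples $(i,A,D)$ occur. Integrating $\dot g_i$ over $E$ gives

$$A^2|E|\le CD.\tag{8}$$

Since $\dot r_i\le CM^P$ on $[0,T_M]$, the error that reaches $M$ spends time at least $M^{1-P}/C$ in $[M/2,M]$. Hence there is a pulse with $A\ge M/4$ and $M^{1-P}\preceq|E|$.

We now trace pulses backward. Let $(i,E',A',D')$ be a pulse with $A'\ge M^\epsilon$, for a fixed $\epsilon>0$. Put $\ell=C_0\log M/\max\{A',D'\}$, which is at most 1 for large $M$. For $j\to i$, define

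$$F(j,A,D)=\{u\in[0,\sup E']:\ A\le r_j(u)<2A,\ \ D\le g_j(u)<2D\}.$$

Apply Lemma 3 at $t\in E'$. The term $\omega_i$ and the terms of (7) with $r_j<1$ contribute only $O(1)$ to the integral. Therefore one of the sets $E=F(j,A,D)$ satisfies

$$A'\preceq A^{p_{ij}}\,|E\cap[t-\ell,t]|.\tag{9}$$

By the pigeonhole principle, a single such $E$ serves for all $t$ in a subset of $E'$ of measure at least $|E'|/(C\log^2M)$.

The measure in (9) is at most $\ell$ and at most $|E|$. Its integral over $t$ is at most $\ell|E|$. These three facts give

$$A'\max\{A',D'\}\preceq A^{p_{ij}},\qquad A'\preceq A^{p_{ij}}|E|,\qquad A'D'|E'|\preceq A^{p_{ij}}|E|.\tag{10}$$

In particular, $(j,E,A,D)$ is a pulse with $A\ge M^{\epsilon/P}$ for large $M$. The step can therefore be repeated any fixed number of times.

Perform $L$ steps from the pulse with $A\ge M/4$. Number the pulses $(i_m,E_m,A_m,D_m)$ so that this starting pulse has index $L$. Then $\sup E_m$ is nondecreasing in $m$. If $l<m$ and $i_l=i_m$, it follows that

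$$D_l\le g_{i_m}(\sup E_m)\le2D_m.\tag{11}$$

Set $a_m=\log_MA_m$, $b_m=-\log_M|E_m|$ and $\delta_m=\log_MD_m$. The $a_m$ are at most 1 and bounded away from zero, and the $\delta_m$ are bounded by Lemma 2. The $b_m$ are bounded below by (8), and above by (10) and the choice of $E_L$.

Along a sequence $M\to\infty$, the walk is constant and all these numbers converge. By (8), (10) and (11), their limits form a cascade. It has $a_L=1\ge a_0$, a contradiction. ∎

*Remark 1:* Only upper bounds on $\dot r_i$ were used. The results of this paper therefore also hold if H2 is weakened to the same upper bound on $e_i^Th_i/\|e_i\|$. This version covers attractive couplings such as $\|x_j-x_i\|^{p_{ij}-1}(x_j-x_i)$.

### B. Large transients and finite-time escape

Consider a finite or infinite walk with numbers $A_m\ge B_m\ge1$, and put $D_m=A_m^2/B_m$. These prescribe the height, inverse duration and gain of successive pulses. Call $m$ *short* if $A_m=B_m$, and *long* otherwise.

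*Theorem 2:* Suppose that the index 0 is short and that, for some $K>1$:

1. if $m$ is long, then $m-1$ is short and $B_m=B_{m-1}$;
2. $A_m\max\{D_m,B_{m-1}\}\le KA_{m-1}^{p_m}$ for $m\ge1$;
3. $\sum_{l\le m+2,\ i_l=i_m}D_l\le KD_m$ for all $m$.

Then, for any given $k_i>0$, there is a $C^\infty$ network with $n=2$ that satisfies H1 with $\mu=1$, satisfies H2, and has the following solution. The initial gains are zero and the initial error vector has norm $A_0$. For every $m$, $\|e_{i_m}\|$ reaches $cA_m$ and $d_{i_m}$ reaches $cD_m$.

The constants $\gamma$ and $c>0$ depend only on $K$, $P$, $\min k_i$ and $\max k_i$. If the walk is infinite, the solution escapes in finite time.

*Proof:* We construct time-dependent inputs and then express them as couplings.

*Step 1: The inputs.* Let $I_0=[0,1/B_0]$. For $m\ge1$, put $\sigma_m=\min\{|I_{m-1}|,1/D_m\}$ and define two intervals.

- If $m$ is short, $J_m$ is the final part of $I_{m-1}$ of length $\sigma_m$. The interval $I_m$ has length $1/B_m$ and begins where $I_{m-1}$ ends.
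- If $m$ is long, $J_m=I_{m-1}$ and $I_m$ is its second half. In this case $\sigma_m=1/D_m$.

Let $t_m$ be the right endpoint of $I_m$. By condition 1, $|I_m|\ge1/(2B_m)$, and no time is interior to more than two of the $I_m$.

Choose a smooth function $\phi_m$ supported in the interior of $J_m$, with $0\le\phi_m\le A_m/\sigma_m$. Let it equal $A_m/\sigma_m$ at points of $J_m$ whose distance from both endpoints is at least $\sigma_m/8$. Then

$$\phi_m\le2KA_{m-1}^{p_m},\qquad \int_{t-2/D_m}^t\phi_m\ge \frac{A_m}4\quad(t\in I_m).\tag{12}$$

The first bound follows from condition 2. For the second, the interval of integration contains $J_m$ if $m$ is short, and it contains $[t-\sigma_m/2,t]\subset J_m$ if $m$ is long. Moreover,

$$\|\phi_m\|_{L^1}\le D_m\ \ (m\text{ short}),\qquad \|\phi_m\|_{L^2}\le D_m^{3/2}\ \ (m\text{ long}).\tag{13}$$

No two consecutive indices are long, so $\phi_l=0$ on $[0,t_m]$ for $l\ge m+3$.

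*Step 2: The response.* Solve

$$\dot y_i=-d_iy_i+\sum_{m\ge1,\ i_m=i}\phi_m,\qquad \dot d_i=k_iy_i^2,$$

with $y_{i_0}(0)=A_0$ and all other initial values zero. Then $y_i,d_i\ge0$.

Fix $m$, and put $i=i_m$, $\Sigma=KD_m$ and $Q^2=\sup_{[0,t_m]}(y_i^2+d_i^2/k_i)$. The derivative of $y_i^2+d_i^2/k_i$ is $2y_i$ times the input, so the solution exists on $[0,t_m]$. Also $\int_0^{t_m}y_i^2\le Q/\sqrt{k_i}$. Condition 3 and (13) give

$$Q^2\le\Sigma^2+2Q\Sigma+2k_i^{-1/4}Q^{1/2}\Sigma^{3/2}.$$

Hence $d_i\le C_1D_m$ on $[0,t_m]$, where $C_1$ depends only on $K$, $\min k_i$ and $\max k_i$. By (12) and variation of constants,

$$y_{i_m}\ge c_1A_m\ \text{ on }I_m,\qquad c_1=\tfrac14\exp(-2C_1).\tag{14}$$

Integrating $\dot d_i$ over $I_m$ gives $d_i(t_m)\ge k_ic_1^2D_m/2$.

Suppose that the walk is infinite. By condition 3, each $D_m$ is at least $1/K$ times the sum over the visits to its node so far. These sums, and hence the $D_m$, grow at least geometrically along the visits to each node. Thus $\sum_m1/D_m<\infty$. The $t_m$ are bounded by this sum, while $A_m\ge D_m^{1/2}\to\infty$.

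*Step 3: The couplings.* Take $x_i=(y_i,z_i)$, $f(x_i,t)=(0,-z_i)$ and $s(t)=(0,\exp(-t))$. Let $\psi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1/2]$ and one on $[1,\infty)$. For $z_i>0$, define

$$h_i=\Big(\sum_{m\ge1,\ i_m=i}\phi_m(-\log z_i)\,\psi\Big(\frac{y_{i_{m-1}}}{c_1A_{m-1}}\Big),\ 0\Big),$$

and put $h_i=0$ for $z_i\le0$. Each term is smooth and the sum is locally finite.

At most two terms are nonzero at any point. A nonzero term has $A_{m-1}\le2y_{i_{m-1}}/c_1$. By (12), H2 holds with $\gamma=4K(2/c_1)^P$.

Along the solution of Step 2, (14) shows that the factor $\psi$ equals 1 whenever the corresponding $\phi_m$ is nonzero. That solution, together with $z_i=\exp(-t)$, therefore solves (1)–(2). ∎

The two theorems settle some families completely.

*Corollary 1:* A pattern with all exponents at most 2 is admissible if and only if no directed cycle consists entirely of links of exponent 2.

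*Proof:* Without such a cycle, every walk of length $N$ uses an exponent below 2, and (6) gives $a_N<a_0$. With such a cycle, walk around it forever and apply Theorem 2 with $A_m=B_m=2^m$ and $K=8$. ∎

*Corollary 2:* Let the nodes form two classes, with no links inside a class. Suppose that links from the first class to the second have exponent $p$, that links in the other direction have exponent $q\le p$, and that there is a directed cycle. The pattern is admissible if and only if $q(p+1)<6$.

*Proof:* If $q(p+1)<6$, then $q<2$ and $pq/(6-q)<1$. Lemma 1(a) and Theorem 1 give admissibility.

Otherwise, lower the exponents so that $q\le2\le p$ and $q(p+1)=6$. Walk around a cycle, starting in the first class, and take

$$A_{2j}=B_{2j}=B_{2j+1}=2^j,\qquad A_{2j+1}=2^{j(p+1)/3}.$$

Then $D_{2j}=2^j$ and $D_{2j+1}=2^{j(2p-1)/3}$. Conditions 1 and 2 of Theorem 2 hold for $K\ge4$. Condition 3 holds for large $K$, since both sequences are geometric. ∎

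For instance, a linear link in one direction tolerates every exponent below 5 in the other.

### C. Computational and transient lower bounds

Fix a rational $\eta\in(0,1/3]$, and put

$$\alpha=1+\eta,\qquad \beta=1+2\eta,\qquad \rho=\max\Big\{\frac{\alpha+\beta}{2\beta},\ \Big(\frac2\alpha-1\Big)\beta\Big\}.$$

The second entry equals $1-2\eta^2/(1+\eta)$, so $\rho<1$. Fix a rational $\lambda>1$ with

$$\rho\lambda^4\le1,\qquad \beta\lambda^2\le2.\tag{15}$$

*Definition 3:* A *program* is a finite acyclic directed graph with one source and one sink, together with a set of *cells*. Its vertices are called *junctions*. Each cell has a *lifetime* $\tau\in\{1,2\}$, one *read arc* and one *write arc*. All these arcs are distinct, and the other arcs are *idle*. Every source–sink path must begin with the read arc and then the write arc of a distinguished cell of lifetime 1, the *clock*.

A *run* is a finite or infinite sequence of source–sink paths, called rounds. A read of a cell in round $\nu$ is *premature* if that cell was written earlier in the run, in a round $\nu'>\nu-\tau$. A run without premature reads is *legal*.

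A program determines a pattern as follows. Every junction and every cell becomes a node. For a cell $v$ of lifetime $\tau$, put $\kappa=\beta\lambda^\tau\in(1,2]$.

- An idle arc becomes a link of exponent 2.
- The read arc of $v$ becomes a path of two links through $v$, with exponents $\alpha+\beta$ and $2/\alpha$.
- The write arc of $v$ becomes a path of nine links with exponents $2\kappa,2,2,2,2,2,2,2,1+1/\kappa$. The fourth link ends at $v$, and the seven other inner nodes are new.
- A *return* link of exponent $2\lambda$ joins the sink to the source.

At most eight exponents occur. They all tend to 2 as $\eta\to0$, because then $\rho\to1$ and $\lambda\to1$.

Between consecutive junctions, a walk makes one *move*. It is an idle move, a return, a read, a write, or a *crossing*. A crossing enters a cell along one of its two paths and leaves along the other.

*Lemma 4:* Let a move of a cascade begin with amplitude $S$ and end with amplitude $S'$. If it passes through a cell, let $(a,b,\delta)$ be the values there.

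(a) An idle move has $S'\le S$, and a return has $S'\le\lambda S$.

(b) A write has $S'\le S$ and $\delta\ge\kappa S'$.

(c) A read has $S'\le S$. If $\delta\ge\beta\lambda S$, it has $S'\le(2-\lambda)S$.

(d) A crossing has $S'\le\lambda^{-2}S$.

*Proof:* Part (a) follows from (6).

Suppose that the move leaves a cell along its write path. By (3) and (6), the next amplitude is at most $\min\{a,2a-b\}\le\min\{a,\delta\}$. Lemma 1(b), applied to the last four links, gives

$$\kappa S'\le\min\{a,\delta\}.\tag{16}$$

If the move also enters along the write path, then $a\le\kappa S$ by (6). This proves (b).

The read exponents $p=\alpha+\beta$ and $q=2/\alpha$ satisfy $q(p+1)=6$. Thus Lemma 1(a) gives $S'\le S$ for a read. Furthermore, (4) gives $\alpha S'\le a\le(\alpha+\beta)S-\delta$. Since $\beta\ge\alpha$, the rest of (c) follows.

A crossing that enters along the read path has $a\le(\alpha+\beta)S/2$, so $S'\le\rho S$ by (16). The other crossing has exponents $2\kappa,2,2,2,2/\alpha$. By (6) and Lemma 1(b), it has $S'\le(2/\alpha-1)\kappa S\le\rho\lambda^2S$. Now (15) proves (d). ∎

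A premature read costs only a constant factor, which later returns might seem able to repay. The clock prevents this: after one such loss, it imposes a loss in every later round.

*Lemma 5:* If the legal runs of a program have a bounded number of rounds, its pattern is admissible.

*Proof:* Let $H$ be that bound, and put $\theta=\max\{\lambda^{-1},\lambda(2-\lambda)\}<1$. Cut a cascade just after each return. Call the pieces between consecutive cuts *rounds*, and call the quotient of final and initial amplitudes the *ratio* of a round.

By Lemma 4, every round has ratio at most $\lambda$. The ratio is at most $\lambda^{-1}$ if the round contains a crossing. It is at most $\theta$ if the round contains a read with $\delta\ge\beta\lambda S$.

Call a round *straight* if it has no crossing. It then follows a source–sink path of the program. Starting at the first straight round, take the longest, possibly empty, block of consecutive straight rounds that forms a legal run. The block has at most $H$ rounds. We claim that every round outside it has ratio at most $\theta$.

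This is clear before the block, and also if there is no straight round. Consider the round immediately after the block, if there is one.

*Case 1: This round contains a crossing.* The block is then nonempty. Let $S_*$ be the amplitude just after the clock write in the last round of the block. The block ends with amplitude at most $\lambda S_*$. The next round has ratio at most $\lambda^{-1}$, so it ends with amplitude at most $S_*$.

*Case 2: This round is straight.* By maximality, it contains a premature read. Let $S_w$ be the amplitude just after the write responsible for it. At most $\tau-1$ returns intervene, so the read starts with $S\le\lambda^{\tau-1}S_w$. By (5) and Lemma 4(b),

$$\delta\ge\beta\lambda^\tau S_w\ge\beta\lambda S.$$

The round therefore has ratio at most $\theta$. A clock read is never premature, so this read follows the clock write of its round. Let $S_*$ be the amplitude just after that clock write. The round ends with amplitude at most $\theta S_*\le S_*$.

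In both cases, (5) and Lemma 4(b) give $\delta\ge\beta\lambda S_*$ at every later visit to the clock. The next round starts with $S\le S_*$, and its first move enters the clock along the read path. This move is either a crossing or a read with $\delta\ge\beta\lambda S$. The round thus has ratio at most $\theta$ and again ends with amplitude at most $S_*$. Induction proves the claim.

Let the cascade have length $L$, with $U$ returns and $X$ crossings. Incomplete moves at its ends have at most eight links each, and by (6) they multiply the amplitude by a bounded factor. The claim and Lemma 4 give, respectively,

$$a_L\le C\theta^Ua_0,\qquad a_L\le C\lambda^{U-2X}a_0,$$

where $C$ depends only on the pattern and $H$. Hence $a_L\le C\theta^{\max\{U,X\}}a_0$. Since the program is acyclic, $L\le C(U+X+1)$. Thus $a_L<a_0$ for all sufficiently large $L$, and Theorem 1 applies. ∎

*Lemma 6:* Let $R\ge2$, and let a legal run have rounds numbered from 0. Its walk satisfies the assumptions of Theorem 2, with $K$ depending only on $\lambda$, and with $A_m=D_m=R^{\lambda^\nu}$ at the junctions of round $\nu$.

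*Proof:* In round $\nu$, put $Z=R^{\lambda^\nu}$ and choose

$$(A_m,B_m,D_m)=\begin{cases}(Z,Z,Z)&\text{at a junction},\\ (Z^\kappa,Z^\kappa,Z^\kappa)&\text{at each inner node of a write},\\ (Z^\alpha,Z,Z^\beta)&\text{at the cell during a read}.\end{cases}$$

This is consistent because $2\alpha-1=\beta$. Condition 1 holds by construction. Substitution on each type of link gives $A_m\max\{D_m,B_{m-1}\}=A_{m-1}^{p_m}$, so condition 2 holds.

At a cell, $\log_RD_m$ is $\beta\lambda^\nu$ for a read and $\beta\lambda^{\nu+\tau}$ for a write. Since the run is legal, $D_m$ is nondecreasing along the visits to each cell. The same is clear at the other nodes.

Split the visits to a cell into reads and writes. Along each of these subsequences, and along the visits to any other node, $D_m$ increases by a factor of at least $2^{\lambda-1}$ at every visit. No node recurs within two steps. Therefore condition 3 holds with $K=2/(1-2^{1-\lambda})$. ∎

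We use the following theorem of Orlin [12]; see also [13]. Given a Boolean formula $\Phi(\xi,\xi')$ in conjunctive normal form, with $\xi,\xi'\in\{0,1\}^{n_0}$, it is PSPACE-complete to decide whether there is an infinite sequence $\xi^{(0)},\xi^{(1)},\dots$ such that

$$\Phi(\xi^{(\nu)},\xi^{(\nu+1)})\text{ is true for every }\nu.\tag{17}$$

*Theorem 3:* For every $\varepsilon>0$ there is a set of at most eight rational numbers in $(2-\varepsilon,2+\varepsilon)$ such that deciding admissibility of patterns with exponents in this set is PSPACE-hard.

*Proof:* Choose $\eta$ small enough that all the exponents above lie in this interval. Given $\Phi$, which we may assume has no empty clause, list three groups of clauses in order:

1. $\xi_j\vee\neg\xi_j$ for each $j$;
2. the clauses of $\Phi$;
3. $\xi'_j\vee\neg\xi'_j$ for each $j$.

The program consists of the clock arcs followed by one stage for each listed clause, connected in series. A stage has one parallel branch for each of its literals. Every branch is a path that begins and ends with distinct idle arcs. Between them, insert the arcs of the following cells in any order.

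- For each pair of complementary literal occurrences in different stages, add a cell of lifetime 1. It is written on the earlier branch and read on the later one.
- For each $j$, add two cells of lifetime 2. One is written on the branch $\xi'_j$ of group 3 and read on the branch $\neg\xi_j$ of group 1. The other is written on $\neg\xi'_j$ in group 3 and read on $\xi_j$ in group 1.

The pattern is constructed in polynomial time.

A round selects assignments $\xi$ and $\xi'$, and one literal from each clause of $\Phi$. The cells of lifetime 1 cause no premature read exactly when all selected literals are true under these assignments. The cells of lifetime 2 cause none exactly when $\xi'$ in each round equals $\xi$ in the next. Hence a legal run with a given finite or infinite number of rounds exists exactly when (17) has a solution with that many transitions.

If (17) has an infinite solution, Lemma 6 and Theorem 2 show that the pattern is not admissible. Otherwise, no finite solution repeats an assignment, so every legal run has fewer than $2^{n_0}$ rounds. Lemma 5 then shows that the pattern is admissible. Since PSPACE is closed under complementation, the theorem follows. ∎

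By Corollary 1, the problem is solvable in polynomial time if exponents above 2 are excluded. The next bound needs no assumption from complexity theory.

*Theorem 4:* For every $\varepsilon>0$ there are $\gamma,c>0$ such that the following holds for all large $N$. There is an admissible pattern on $N$ nodes, with exponents in $(2-\varepsilon,2+\varepsilon)$ and with in-degrees and out-degrees at most 3. For every $R\ge2$, some $C^\infty$ network with this pattern, with $n=2$, $\mu=k_i=1$ and coupling constant $\gamma$, has a solution that starts with zero gains and error norm $R$ and satisfies

$$\max_i\sup_{t\ge0}\|e_i(t)\|\ge R^{\exp(\exp(cN))},\qquad \max_i d_i(\infty)\ge R^{\exp(\exp(cN))}.$$

*Proof:* Apply the preceding construction to a binary counter. Its variables are bits $\xi_1,\dots,\xi_{n_1}$ and carries $\zeta_0,\dots,\zeta_{n_1}$. Let $\Phi$ express

$$\zeta_0=1,\qquad \zeta_j=\zeta_{j-1}\wedge\xi_j,\qquad \xi'_j=\xi_j\oplus\zeta_{j-1},\qquad \zeta_{n_1}=0,$$

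for $1\le j\le n_1$. This takes $O(n_1)$ clauses of at most three literals, and each variable occurs a bounded number of times. There are thus $O(n_1)$ cells. The pattern has degrees at most 3 and at most $C_2n_1$ nodes, for an absolute constant $C_2$. Take $n_1=\lfloor N/C_2\rfloor$ and add isolated nodes to reach $N$.

Every transition increases the counter by one, and overflow is forbidden. The longest legal run therefore has $2^{n_1}-1$ rounds, and the pattern is admissible by Lemma 5.

Apply Lemma 6 and Theorem 2 to that run. An error and a gain both reach a fixed positive multiple of

$$R^{\lambda^{2^{n_1}-2}}.$$

This multiple and $\gamma$ are independent of $N$ and $R$. The stated bounds follow for a small $c>0$ and all large $N$. ∎

*Remark 2:* With all exponents equal to 1, and with the same degree bounds, constants and initial data, the function $V$ in Lemma 2 bounds all errors and gains by $O(R+\sqrt N)$.

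## IV. An example

The smallest program already shows that admissibility is not determined by the individual simple cycles.

Take the program consisting only of the clock, with $\eta=1/3$ and $\lambda=51/50$. Then $\alpha=4/3$, $\beta=5/3$, $\rho=9/10$ and $\kappa=17/10$, and (15) holds. The pattern has eleven nodes and consists of two cycles through node 1:

$$1\xrightarrow{3/2}2\xrightarrow{17/5}3\xrightarrow{2}4\xrightarrow{2}5\xrightarrow{2}1,$$

$$1\xrightarrow{2}6\xrightarrow{2}7\xrightarrow{2}8\xrightarrow{2}9\xrightarrow{27/17}10\xrightarrow{51/25}11\xrightarrow{3}1.$$

By (6) and Lemma 1(b), one turn around the first cycle, starting at node 2, multiplies the amplitude by at most

$$\frac{17}{10}\cdot\frac12=\frac{17}{20}.$$

One turn around the second cycle, starting at node 11, multiplies it by at most

$$\frac32\cdot\frac{10}{17}\cdot\frac{51}{50}=\frac9{10}.$$

If any one link is deleted, every walk stays on the remaining cycle except for boundedly many steps at its ends. By Theorem 1, the resulting pattern is admissible. In particular, each cycle is admissible by itself.

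The full pattern is not admissible. Its only infinite run is legal, so Lemma 6 and Theorem 2 give smooth couplings and a solution that escapes in finite time. The pulse alternates between the two cycles. In round $\nu$, its logarithmic parameters are as follows, in units of $\lambda^\nu\log R$.

| Nodes, in order of visit | $\log A$ | $\log B$ | $\log D$ |
|---|---|---|---|
| 11 | 1 | 1 | 1 |
| 1 | 4/3 | 1 | 5/3 |
| 2 | 1 | 1 | 1 |
| 3, 4, 5, 1, 6, 7, 8, 9 | 17/10 | 17/10 | 17/10 |
| 10 | 1 | 1 | 1 |

*Remark 3:* The first cycle needs a long pulse at node 1 and returns a tall, short one. The second needs a tall pulse and returns a lower, longer one. Each cycle thus supplies what the other needs. The identity $\frac53\cdot\frac{51}{50}=\frac{17}{10}$ ensures that the gain left by the tall pulse is just small enough to let the next long pulse through.

## V. Conclusions

For the controllers (2), the linear growth hypothesis of [1] can be relaxed considerably, and the exact extent is simple to state for the families in Corollaries 1 and 2. For general patterns, it is not determined by the individual simple cycles, and it is PSPACE-hard to decide even with exponents arbitrarily close to 2. Admissible patterns can also have triply exponential worst-case transients.

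The lower bounds concern the controllers (2) and the full uncertainty class H2. They use rational exponents, a sufficiently large coupling constant, and smooth couplings that are not polynomials. We have not determined whether admissibility belongs to PSPACE, or whether it remains hard for integer exponents.
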